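# An Open Mapping Theorem and Lagrangian Duality for Closed Preinvex Set-Valued Functions with an Arbitrary Kernel

Claude

*Autonomous unpublished manuscript*

Let $F$ be an $\Omega$-preinvex set-valued function between Banach spaces, with closed epigraph and an arbitrary kernel. We prove that the affine hull of the range of $F+\Omega$ always carries a complete norm, at least as strong as the given one. If the range has nonempty intrinsic core, then $F+\Omega$ is metrically regular for this norm on a dense open subset of its graph. For locally bounded kernels it is regular at every point over the intrinsic core, which contains the Robinson–Ursescu theorem. For general kernels exceptional values occur, and we determine how large a set they can form. As a consequence, for closed preinvex data, an algebraic constraint qualification can replace Slater's condition in the Farkas–Minkowski theorem and in Lagrangian duality for componentwise ordered fractional programs. The multipliers are continuous for the new norm, and for the original one when the affine hull is closed.

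## 1. INTRODUCTION AND PRELIMINARIES

Duality for convex set-valued programs was developed by Corley [6] and Lin [11]. Bhatia and Mehra [4] introduced cone-preinvex set-valued functions, in which the difference $x'-x$ is replaced by an arbitrary kernel $\eta(x',x)$, and studied theorems of the alternative and Lagrangian duality for them. Their strong duality theorem assumes Slater's condition. This excludes equality constraints, as well as inequality constraints in spaces such as $L^2$, whose positive cone has no interior.

For convex problems the obstacle is removed by the open mapping theorem of Robinson [13] and Ursescu [15]. A closed convex set-valued function between Banach spaces is metrically regular at every point over the core of its range. Stability of constraint systems and the duality theorem of Attouch and Brezis [2] follow from this; see Zălinescu [17]. Jourani [10] extended the theorem to paraconvex functions, whose departure from convexity is bounded by a power of the distance.

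A preinvex function obeys no such bound, and its kernel need not be continuous or even locally bounded. Later duality theories for generalized convex problems retain interior points [16], allow discontinuous multipliers [1], or replace linear multipliers by convex processes [8]. Conditions using the quasi-relative interior [5] include a further hypothesis involving the optimal value. We know of no open mapping theorem for the class defined in [4].

The present paper provides one, with no regularity of the kernel and no identity such as Condition C of [12]. Theorem 2.1 shows that the range of a closed preinvex function determines its own Banach space. If the range has nonempty intrinsic core, the function is metrically regular into that space on a dense open set. The first assertion is elementary for convex graphs, but both fail if only the range is convex. The main step is a category argument carried out simultaneously for all Banach spaces containing the range. Section 3 shows that the exceptional set cannot be removed, and describes the possible sets of exceptional values exactly in finite dimensions. Section 4 shows that Lagrange multipliers nevertheless exist at *every* right-hand side in the intrinsic core.

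Throughout, $X,Y,Z$ are real Banach spaces, $B(x,r)$ is a closed ball, and $E\subset X$ is nonempty. Convex cones contain $0$. Unless stated otherwise they need not have interior points, and the cone $\{0\}$ is allowed. We write $\Omega^*$ for the set of continuous linear functionals that are nonnegative on $\Omega$.

DEFINITION 1.1 [4]. Let $\Omega\subset Y$ be a convex cone. A function $F:E\to2^Y$ with nonempty values is *$\Omega$-preinvex* with kernel $\eta:E\times E\to X$ if, for $x,x'\in E$ and $t\in[0,1]$, we have $x+t\eta(x',x)\in E$ and
$$tF(x')+(1-t)F(x)\subset F(x+t\eta(x',x))+\Omega .$$

Put $\Phi(x)=F(x)+\Omega$ on $E$ and $\Phi(x)=\emptyset$ elsewhere, and let
$$M=\{(x,y)\mid y\in\Phi(x)\},\qquad R=\Phi(X),\qquad V=\operatorname{span}(R-R),\qquad \pi(x,y)=y .$$
We call $R$ the *range*, and say that $F$ is *closed* if its epigraph $M$ is closed in $X\times Y$. This holds, for instance, if $E$ and $\Omega$ are closed and $F$ is upper semicontinuous with compact values. Preinvexity gives
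$$(x+t\eta(x',x),\;y+t(y'-y))\in M\qquad\text{for }(x,y),(x',y')\in M,\ t\in[0,1]. \tag{1.1}$$
In particular, $R$ is convex.

The *intrinsic core* $\operatorname{icr}R$ consists of the points $y\in R$ such that, for each $v\in V$, $y+tv\in R$ for all small $t>0$. The *core* is defined in the same way with $Y$ in place of $V$.

A *Banach subspace* of $Y$ is a linear subspace $W$ with a complete norm $\|\cdot\|_W$ for which the inclusion into $Y$ is continuous. It need not be closed in $Y$. By the closed graph theorem, every inclusion between Banach subspaces is continuous, so such a norm is unique up to equivalence. The intersection of two Banach subspaces is a Banach subspace under the sum of the norms.

DEFINITION 1.2. Suppose that $R-R$ lies in a Banach subspace $W$. A point of $M$ is *regular for $W$* if there are $c,r_0>0$ such that
$$y+B_W(0,cr)\subset\Phi(B(x,r)),\qquad 0<r\le r_0,$$
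for all $(x,y)\in M$ near that point in the metric
$$d_W((x,y),(x',y'))=\|x-x'\|+\|y-y'\|_W .$$
This is openness at a linear rate, which is equivalent to metric regularity [9].

We need a form of the standard slope criterion (see [9]). Let $(N,d)$ be a metric space and $\varphi:N\to W$ a map. Call $v\in W$ a *$\kappa$-velocity* of $\varphi$ at $q$ if, for small $t>0$, there are $q_t\in N$ with
$$d(q_t,q)\le\kappa t,\qquad \varphi(q_t)=\varphi(q)+tv+o(t).$$

LEMMA 1.1. *Let $N$ be complete, $\varphi$ continuous, $U\subset N$, and $\kappa,\rho>0$. Suppose that, at each point of $U$, the closure of the set of $\kappa$-velocities contains $B_W(0,\rho)$. Put $c=\rho/(2\kappa)$. Then $B_W(\varphi(q),cr)\subset\varphi(B(q,r))$ whenever $B(q,r)\subset U$.*

*Proof.* Let $\|w-\varphi(q)\|_W\le cr$ and $f=\|\varphi(\cdot)-w\|_W$. Ekeland's principle [7] gives $\bar q\in N$ such that
$$f(\bar q)+c\,d(\bar q,q)\le f(q),\qquad f(q')\ge f(\bar q)-c\,d(q',\bar q)\quad\text{for all }q'\in N .$$
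Thus $\bar q\in B(q,r)\subset U$. If $f(\bar q)>0$, take a $\kappa$-velocity at $\bar q$ within $\rho/4$ of $\rho(w-\varphi(\bar q))/f(\bar q)$. The corresponding points satisfy
$$f(\bar q)-\rho t/2\le f(q_t)\le f(\bar q)-3\rho t/4+o(t),$$
which is impossible. Hence $\varphi(\bar q)=w$. ∎

## 2. OPEN MAPPING THEOREM

The Robinson–Ursescu theorem does not carry over unchanged, even to continuous functions defined on a whole Hilbert space.

EXAMPLE 2.1. Take pairwise disjoint open intervals $J_k\ni1/k$. Let $c_k:\mathbb R\to[1/k,1]$ be continuous, with $c_k(1/k)=1/k$ and $c_k=1$ outside $J_k$. Define $F:\mathbb R\times\ell^2\to\ell^2$ by
$$F(a,w)=(c_k(a)w_k)_{k\ge1}.$$
Then $F$ is continuous, and each $F(a,\cdot)$ is an isomorphism. Hence $F$ is $\{0\}$-preinvex with $\eta((a',w'),(a,w))=(0,d)$, where $F(a,d)=F(a',w')-F(a,w)$.

For small $r$, every vector in $F(B((1/k,0),r))$ has $k$th coordinate at most $2r/k$. So the origin of the graph is not regular, although $F$ is onto.

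Besides closedness and convexity of the range, the following theorem uses only one consequence of (1.1). For each $(x,y)\in M$ and $y'\in R$ there is an integer $n\ge1$ such that
$$y+t(y'-y)\in\Phi(B(x,nt)),\qquad 0<t\le1/n. \tag{2.1}$$
The dependence of $n$ on $x,y,y'$ is arbitrary.

THEOREM 2.1 (Open Mapping Theorem). *Let $F$ be closed and $\Omega$-preinvex with any kernel. More generally, let $\Phi:X\to2^Y$ have nonempty closed graph $M$ and convex range $R$, and satisfy (2.1). Then:*

(i) *$V=\operatorname{span}(R-R)$ admits a norm making it a Banach subspace of $Y$.*

(ii) *If $\operatorname{icr}R\ne\emptyset$, the points regular for $V$ form a dense open subset of $(M,d_V)$. Their image under $\pi$ is open in $\operatorname{aff}R$ and dense in $R$, for the norm of $V$.*

(iii) *$\operatorname{icr}R$ is the interior of $R$ in $\operatorname{aff}R$ for the norm of $V$.*

We prepare the proof by translating $\Phi$ so that $0\in R$. Let $\mathcal W$ be the family of all Banach subspaces of $Y$ containing $R$, each taken with all of its admissible norms. Then $Y\in\mathcal W$.

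Since $M$ is closed, $(M,d_W)$ is complete for every $W\in\mathcal W$. Any two of these metrics are dominated by a third. Their open balls therefore form a base of a topology $\tau$ on $M$.

LEMMA 2.2. *$(M\times M,\tau\times\tau)$ is a Baire space.*

*Proof.* Write $d_W$ also for the sum metric on $M\times M$. Let $O_1,O_2,\dots$ be dense open sets and let $O$ be a nonempty open set. Choose inductively $W_k\in\mathcal W$ and closed $d_{W_k}$-balls $B_k$, with centres $q_k$ and positive radii at most $1/k$, as follows. We require $B_1\subset O\cap O_1$. For $k>1$ we require that $d_{W_k}\ge d_{W_{k-1}}$, and that $B_k$ lie in $O_k$ and in the open ball corresponding to $B_{k-1}$.

For fixed $j$ and $k,l\ge i\ge j$, we have $d_{W_j}(q_k,q_l)\le2/i$. Thus $(q_k)$ converges for $d_{W_j}$ to a point of $B_j$. The limit is independent of $j$, because $d_{W_j}\ge d_{W_1}$. It belongs to $O$ and to every $O_j$. ∎

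Let $W\in\mathcal W$. We say that $T\subset W$ is *$W$-accessible* from $U\subset M$ if, for some $n\ge1$,
$$y+t(a-y)\in\operatorname{cl}_W\Phi(B(x,nt))\qquad\text{for all }(x,y)\in U,\ a\in T,\ 0<t\le1/n. \tag{2.2}$$
The union of two sets accessible from $U$ is accessible from $U$.

LEMMA 2.3. *Let $O,O'\subset M$ be nonempty and $\tau$-open. There are nonempty $\tau$-open sets $U\subset O$ and $U'\subset O'$ such that $\pi(U')$ is $W$-accessible from $U$ for every $W\in\mathcal W$.*

*Proof.* Let $S_n$ be the set of pairs $((x,y),(x',y'))\in M\times M$ that satisfy (2.1) with the integer $n$. These sets cover $M\times M$. By Lemma 2.2, some $S_n$ is dense in a nonempty open set $U\times U'\subset O\times O'$.

Fix $W\in\mathcal W$, $(x,y)\in U$, $(x',a)\in U'$, $0<t\le1/(n+1)$, and $\varepsilon>0$. There is a pair $((x_1,y_1),(x_1',a_1))\in S_n$ with
$$\|x_1-x\|<t,\qquad \|y_1-y\|_W<\varepsilon,\qquad \|a_1-a\|_W<\varepsilon .$$
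The point $y_1+t(a_1-y_1)$ lies in $\Phi(B(x,(n+1)t))$, and its $W$-distance from $y+t(a-y)$ is less than $\varepsilon$. Hence (2.2) holds with $n+1$. ∎

LEMMA 2.4. *Let $W\in\mathcal W$, and let $U$ be bounded and open in $(M,d_W)$. Let $T$ be bounded in $W$ and $W$-accessible from $U$. Then:*

(i) *There is $\kappa$ such that $a-y$ is a $\kappa$-velocity of $\pi:(M,d_W)\to W$ at $(x,y)$, for all $(x,y)\in U$ and $a\in\operatorname{conv}T$.*

(ii) *Every $(\bar x,\bar y)\in U$ with $\bar y\in\operatorname{int}_W\operatorname{cl}_W\operatorname{conv}T$ is regular for $W$.*

*Proof.* Write $a=\sum_{i=1}^k\theta_ia_i$, where $a_i\in T$, $\theta_i>0$, and $\sum\theta_i=1$. Starting from $(x_0,y_0)=(x,y)$, use (2.2) successively to choose $(x_i,y_i)\in M$ with
$$\|x_i-x_{i-1}\|\le nt\theta_i,\qquad \|y_i-y_{i-1}-t\theta_i(a_i-y_{i-1})\|_W\le t^2 .$$
By induction these points are within $O(t)$ of $(x,y)$. They therefore stay in $U$ for small $t$, and all $k$ steps are possible. Summing gives
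$$\|x_k-x\|\le nt,\qquad y_k=y+t(a-y)+O(t^2).$$
This proves (i) with $\kappa=n+1+\sup\{\|a'-y'\|_W\mid a'\in T,\ y'\in\pi(U)\}$.

For (ii), let $B_W(\bar y,2\rho)\subset\operatorname{cl}_W\operatorname{conv}T$. By (i), Lemma 1.1 applies on the open set $\{(x,y)\in U\mid\|y-\bar y\|_W<\rho\}$. ∎

*Proof of Theorem 2.1.* (i) Take $U,U'$ from Lemma 2.3. After shrinking them, we may assume that both are open balls for the same metric $d_{W_0}$. Put $T=\pi(U')$ and $D=T-T$. The set $D$ is symmetric and bounded in $W_0$.

Let $W$ be the range of the bounded operator
$$\ell^1(D)\to W_0,\qquad (c_a)_{a\in D}\mapsto\sum_{a\in D}c_aa,$$
with the quotient norm. Then $W$ is a Banach subspace of $Y$, continuously included in $W_0$. Moreover, $\operatorname{conv}D$ is a dense subset of $B_W(0,1)$.

Fix $y'\in T$. For $y\in R$, condition (2.1) shows that
$$y'+t(y-y')\in T\qquad\text{for all small }t>0. \tag{2.3}$$
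Applying this to $y$ and to $0$ and subtracting, we obtain $ty\in D$. Hence $V\subset W$ and $W\in\mathcal W$.

The conclusion of Lemma 2.3 holds for every member of $\mathcal W$. So $T$ is $W$-accessible from $U$, although $W$ was constructed after $U$ and $U'$. Also $T\subset y'+D$ is bounded in $W$, and $U$ is $d_W$-open. Shrink $U$ to an open $d_W$-ball of radius at most $1/4$, and let $\kappa$ be given by Lemma 2.4.

On the complete space $(M\times M,d_W)$ consider the continuous map
$$\varphi((x_1,y_1),(x_2,y_2))=y_1-y_2\in W .$$
We have $\operatorname{conv}D=\operatorname{conv}T-\operatorname{conv}T$. Therefore, at each point of $U\times U$, every vector of $\operatorname{conv}D-(y_1-y_2)$ is a $2\kappa$-velocity of $\varphi$. Since $\|y_1-y_2\|_W\le1/2$, the closure of this set contains $B_W(0,1/2)$.

By Lemma 1.1, the image $R-R$ of $\varphi$ has an interior point in $W$. As $R-R\subset V\subset W$, it follows that $V=W$.

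(ii) Now $V$ is the smallest subspace in $\mathcal W$, so $\tau$ is the topology of $d_V$. All topological terms below refer to $V$.

Let $O\subset M$ be nonempty and open. Lemma 2.3 gives bounded nonempty open sets $U\subset O$ and $U'$ such that $T=\pi(U')$ is accessible from $U$. Since $\operatorname{icr}R\ne\emptyset$, countably many homothetic copies of $R$ cover $V$. By the argument for (2.3), countably many homothetic copies of $T$ cover $R$. Baire's theorem therefore gives a ball
$$B_V(a,\rho)\subset\operatorname{cl}T .$$

Applying (2.1) with a target in $\operatorname{icr}R$, we find $(x,y)\in U$ with $y\in\operatorname{icr}R$. Prolonging the segment from $a$ through $y$, we can write
$$y=\theta a+(1-\theta)b_0,\qquad b_0\in R,\quad 0<\theta<1 .$$
Apply Lemma 2.3 again, to the nonempty open sets
$$\{q\in U\mid\|\pi(q)-y\|_V<\theta\rho/3\}\quad\text{and}\quad\{q\in M\mid\|\pi(q)-b_0\|_V<\theta\rho/3\}.$$
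Let $U_1,U_1'$ be the resulting sets, and choose $(\bar x,\bar y)\in U_1$ and $b\in\pi(U_1')$.

The set $T\cup\{b\}$ is accessible from $U_1$. Its closed convex hull contains the ball of radius $\theta\rho$ about $\theta a+(1-\theta)b$, and $\bar y$ is within $2\theta\rho/3$ of this centre. By Lemma 2.4, the point $(\bar x,\bar y)\in O$ is regular.

Thus the regular points are dense. By Definition 1.2 they form an open set, on which $\pi$ is an open map into $V$. Their image is dense in $R$ because $\pi$ is continuous.

(iii) Interior points belong to $\operatorname{icr}R$. If $\operatorname{icr}R\ne\emptyset$, then $R$ has an interior point by (ii). The core and the interior of a convex set with an interior point coincide. ∎

COROLLARY 2.5. (i) *If $F$ is closed and preinvex and $\operatorname{core}R\ne\emptyset$, then $\operatorname{core}R=\operatorname{int}R$. Moreover, $\Phi$ is metrically regular, for the given norms, on a dense open subset of its graph.*

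(ii) *A linear subspace of $Y$ is the range of a closed preinvex function on a subset of some Banach space if and only if it is the range of a bounded linear operator on some Banach space.*

*Proof.* In (i) we have $V=Y$, and the two complete norms are equivalent. In (ii), necessity follows by taking the inclusion $V\to Y$. Conversely, a bounded linear operator is closed and $\{0\}$-preinvex. ∎

A weak bound on the kernel removes the exceptional points.

THEOREM 2.6. *Let $F$ be closed and $\Omega$-preinvex, and let $(\bar x,\bar y)\in M$ with $\bar y\in\operatorname{icr}R$. Suppose that each function $\eta(x',\cdot)$ is bounded on some neighbourhood of $\bar x$ in $E$, which may depend on $x'$. Then $(\bar x,\bar y)$ is regular for $V$.*

*Proof.* Assume again that $0\in R$. Let $T_n$ be the union of the sets $\Phi(x')$ over those $x'$ for which $\|\eta(x',\cdot)\|\le n$ on $E\cap B(\bar x,1/n)$. The sets $T_n$ increase to $R$, which is nonmeagre in $V$. Hence some $T_n$ is dense in a ball $B_V(a,\rho)$.

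Write $\bar y=\theta a+(1-\theta)b$ with $b\in R$ and $0<\theta<1$, and increase $n$ so that $b\in T_n$. By (1.1), the bounded set $(T_n\cap B_V(a,\rho))\cup\{b\}$ is accessible from a neighbourhood of $(\bar x,\bar y)$. Lemma 2.4(ii) applies. ∎

The hypothesis on $\eta$ holds if $\eta$ is continuous in its second variable, and for every kernel if $E$ is bounded. The choice $\eta(x',x)=x'-x$ gives the Robinson–Ursescu theorem.

Theorems of the alternative under Slater's condition use preinvexity only through convexity of the range. The next example shows that this is not enough for Theorem 2.1.

EXAMPLE 2.2. Let $E=\bigcup_k\{k\}\times\operatorname{span}(e_1,\dots,e_k)\subset\mathbb R\times\ell^2$, and let $F$ be the projection to $\ell^2$. Its graph is closed. Its range is the space of finitely supported sequences, which admits no complete norm.

Next, let $Z\ne\{0\}$ and let $E=\{e_w\mid w\in Z\}$ be an orthonormal family in a Hilbert space. The function $H(e_w)=w$ has closed graph and range $Z$, but no regular point.

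## 3. EXCEPTIONAL VALUES

In this section $F$ is closed and preinvex and $\operatorname{core}R\ne\emptyset$, so that $V=Y$. We say that $\Phi$ is *open at* $(x,y)\in M$ if it maps each neighbourhood of $x$ onto a neighbourhood of $y$.

Let $\Sigma(F)$ be the set of $y\in\operatorname{int}R$ such that $\Phi$ fails to be open at some point $(x,y)\in M$. These are the interior right-hand sides at which the feasible set $\Phi^{-1}(y)$ is not lower semicontinuous in $y$.

DEFINITION 3.1 [3]. A closed set $A\subset\mathbb R^m$ is *$\ell$-miserable* if there is a closed set $K$ with $A\cap\operatorname{int}K=\emptyset$ such that, for all $y\in A$ and $v\in\mathbb R^m$, we have $y+tv\in K$ for all small $t\ge0$.

For example, $\{0\}\subset\mathbb R^2$ is $\ell$-miserable: take for $K$ the complement of $\{y\mid y_1^2<y_2<2y_1^2\}$. Banakh and Maslyuchenko [3] introduced these sets to describe the discontinuities of functions that are continuous on every line. The cone argument below goes back to Slobodnik's work [14] on that question.

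THEOREM 3.1. (i) *If $X$ is separable, then $\Sigma(F)$ is meagre. Moreover, for $y$ outside a meagre set, the points $x$ for which $(x,y)$ is regular are dense in $\Phi^{-1}(y)$.*

(ii) *If $\dim X<\infty$ and $Y=\mathbb R^m$, then $\Sigma(F)$ is a countable union of closed $\ell$-miserable sets. In particular, it has Lebesgue measure zero.*

*Proof.* (i) Let $B$ run through a countable base of open balls in $X$. Let $O_B$ be the image under $\pi$ of the regular points $(x,y)$ with $x\in B$. By Theorem 2.1, $O_B$ is open and
$$O_B\subset\Phi(B)\subset\operatorname{cl}O_B .$$
Thus $\Phi(B)\setminus O_B$ is nowhere dense. If $y$ lies in none of these sets, then $y\in O_B$ for every $B$ meeting $\Phi^{-1}(y)$. Both assertions follow.

(ii) Let $B$ run through the closed balls with rational centre and radius, and let $2B$ be the concentric ball of twice the radius. By compactness, $\Phi(B)$ and $\Phi(2B)$ are closed. Write $\operatorname{int}R=\bigcup_jC_j$ with each $C_j$ closed. Then
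$$\Sigma(F)=\bigcup_{B,j}\bigl[(\Phi(B)\cap C_j)\setminus\operatorname{int}\Phi(2B)\bigr].$$
Each set in brackets is closed. By (1.1) it is $\ell$-miserable, with $K=\Phi(2B)$.

Finally, let $A,K$ be as in Definition 3.1, and let $y\in A$. The closed sets $\{v\mid y+tv\in K\text{ for }0\le t\le1/k\}$ cover $\mathbb R^m$, so one of them contains a ball. Hence $y$ is the vertex of a truncated open cone in $\operatorname{int}K$, and this cone misses $A$. So $A$ has no point of density and is null. ∎

Both conclusions are sharp, and separability is needed.

THEOREM 3.2. *In each of the following cases there is a single-valued closed $\{0\}$-preinvex function on a subset of $X$, with range $\mathbb R^m$ and $\Sigma(F)=S$:*

(i) *$X=\mathbb R^{m+2}$, and $S$ is a countable union of closed $\ell$-miserable sets.*

(ii) *$X=\ell^2$, $m\ge2$, and $S$ is a meagre $F_\sigma$ set. If $S$ is closed, $F$ can be chosen to be open at no point over $S$.*

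(iii) *$X$ is a suitable Hilbert space, $m\ge2$, and $S\subset\mathbb R^m$ is arbitrary.*

*Proof.* The case $S=\emptyset$ is trivial. Let $P$ be a Hilbert space, and let $g:\mathbb R^m\times P\to[0,\infty)$ be lower semicontinuous. Suppose that for every $(y,w)$ and every $v\in\mathbb R^m$ there are $d\in P$ and $C\ge0$ with
$$g(y+tv,w+td)\le g(y,w)+Ct,\qquad 0\le t\le1. \tag{3.1}$$
On the closed set $E=\{(y,w,\sigma)\mid\sigma\ge g(y,w)\}$ define $F(y,w,\sigma)=y$. This function is closed and onto. It is $\{0\}$-preinvex, with kernel $(v,d,C)$ corresponding to $v=y'-y$. It is open at $(y,w,\sigma)$ whenever $g$ is continuous at $(y,w)$.

Several such sets $E_i$ can be combined into $\bigcup_i\{z_i\}\times E_i$, where the $z_i$ are distinct integers or orthonormal vectors. The kernel is chosen to move within the component of its second argument. The exceptional set of the resulting function is the union of the individual exceptional sets.

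It therefore suffices to treat one nonempty closed set $A$, which is $\ell$-miserable in (i) and nowhere dense in (ii). Case (iii) then follows by combining singletons. Fix a sequence $(a_k)$ in $A$ in which each point of a countable dense subset of $A$ occurs infinitely often.

(i) Let $K$ be as in Definition 3.1. Choose $u_k\notin K$ with $|u_k-a_k|<1/k$, and $0<r_k<1/k$ with $B(u_k,r_k)\cap K=\emptyset$. Put
$$b_k(y)=(1-|y-u_k|/r_k)^+, \tag{3.2}$$
and take $P=\{0\}$ and $g=\sup_kb_k$.

The function $g$ is lower semicontinuous, bounded, and zero on $K$. It is locally Lipschitz off $A$, because the supports of the $b_k$ are locally finite there. This gives (3.1) for $y\notin A$. For $y\in A$, (3.1) holds because $g$ is bounded and $g(y+tv)=0$ for small $t$.

Since $g(u_k)=1$, the function $F$ is not open at $(y,0,0)$ for any $y\in A$. Thus $\Sigma(F)=A$.

(ii) Choose distinct points $u_k\notin A$, no three of them collinear, with $|u_k-a_k|<1/k$. Put $r_k=\frac12\operatorname{dist}(u_k,A)$ and define $b_k$ by (3.2). With $P=\ell^2(\mathbb N\times\mathbb N)$, set
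$$h_k(y,w)=\sup_j|w_{kj}|\min\{1,j|y-u_k|\},$$
$$g_k(y,w)=k\,b_k(y)\bigl(1-2^kh_k(y,w)/r_k\bigr)^+,\qquad g=\sup_kg_k .$$

The function $h_k$ is $1$-Lipschitz in $w$. It is continuous in $y$ because $w_{kj}\to0$ as $j\to\infty$. Hence it is jointly continuous, and it is locally Lipschitz where $y\ne u_k$. It follows that $g$ is finite and lower semicontinuous, vanishes on $A\times P$, and is continuous elsewhere.

To verify (3.1), let $v\ne0$ and let $I$ be the segment $[y,y+v]$. For all large $k$,
$$u_k\notin I\qquad\text{and}\qquad|y-u_k|\ge2r_k .$$
The first assertion holds because no three of the $u_k$ are collinear. The second follows from the definition of $r_k$ if $y\in A$, and from $r_k\to0$ otherwise.

For each such $k$ choose $j_k\ge1/\operatorname{dist}(u_k,I)$. Put $d_{kj_k}=\pm2^{-k}|v|$, with the sign chosen so that $d_{kj_k}w_{kj_k}\ge0$. Let all other entries of $d$ be zero. If $0\le t\le1$ and $b_k(y+tv)>0$, then $t|v|\ge r_k$, and so
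$$h_k(y+tv,w+td)\ge2^{-k}t|v|\ge2^{-k}r_k .$$
Thus $g_k$ vanishes along the whole path for all large $k$.

Each of the finitely many remaining $g_k$ is bounded by $k$. It is Lipschitz near $(y,w)$ if $y\ne u_k$, and it attains its maximum at $(y,w)$ if $y=u_k$. This proves (3.1).

Finally, $g(u_k,w)\ge k$ for every $w$. The image under $F$ of any bounded set therefore omits $u_k$ for all large $k$. Hence $F$ is open at no point over $A$, and $\Sigma(F)=A$. ∎

In the last construction $E$ has interior points over every $y\notin A$, and these are regular. So the dense open set of values in Theorem 2.1(ii) can be any dense open subset of $\mathbb R^m$, $m\ge2$.

## 4. LAGRANGIAN DUALITY

Let $\Lambda\subset Z$ be a convex cone, and let $H:E\to2^Z$ be closed and $\Lambda$-preinvex. In place of Slater's condition we assume
$$0\in\operatorname{icr}(H(E)+\Lambda). \tag{CQ}$$
By Theorem 2.1, $Z_0=\operatorname{span}(H(E)+\Lambda)$ is a Banach subspace of $Z$. It contains $H(E)$ and $\Lambda$. We write $Z_0^*$ for its dual under the complete norm.

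If $Z_0$ is closed in $Z$, then (CQ) is the Attouch–Brezis condition, and the complete norm is equivalent to that of $Z$. Every element of $Z_0^*$ that is nonnegative on $\Lambda$ then extends to an element of $\Lambda^*$. This includes the case $0\in\operatorname{core}(H(E)+\Lambda)$.

By Theorem 3.2, (CQ) can hold although $H+\Lambda$ is open at no feasible point. This does not affect the existence of multipliers.

THEOREM 4.1 (Farkas–Minkowski Theorem). *Let $\Omega\subset\Theta$ be convex cones in $Y$ with $\operatorname{int}\Omega\ne\emptyset$. Let $F:E\to2^Y$ be closed and $\Omega$-preinvex, and let $H$ be closed and $\Lambda$-preinvex with the same kernel. If (CQ) holds, then exactly one of the following alternatives occurs:*

(i) *For some $x\in E$, $F(x)\cap(-\operatorname{int}\Theta)\ne\emptyset$ and $H(x)\cap(-\Lambda)\ne\emptyset$.*

(ii) *There are $y^*\in\Theta^*\setminus\{0\}$ and $z^*\in Z_0^*$, with $z^*\ge0$ on $\Lambda$, such that*
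$$\langle y^*,y\rangle+\langle z^*,w\rangle\ge0\qquad\text{for all }x\in E,\ y\in F(x),\ w\in H(x).$$

*Proof.* The alternatives are incompatible, because $y^*$ is negative on $-\operatorname{int}\Theta$ and $z^*$ is nonpositive on $-\Lambda$.

The function $x\mapsto F(x)\times H(x)$ is closed and $(\Omega\times\Lambda)$-preinvex. Let $Q\subset Y\times Z_0$ be its range, which by our convention includes the cone $\Omega\times\Lambda$ as a summand. Choose $(y_0,0)\in Q$ and $e\in\operatorname{int}\Omega$.

Given $(y,w)\in Y\times Z_0$, condition (CQ) provides $\delta>0$ and $y_1$ with $(y_1,\delta w)\in Q$. For small $t>0$,
$$(y_0+t(y_1-y_0),\,t\delta w)\in Q,\qquad e+t\delta y-t(y_1-y_0)\in\Omega .$$
Hence $(y_0+e,0)+t\delta(y,w)\in Q$. Thus $\operatorname{aff}Q=Y\times Z_0$ and $\operatorname{icr}Q\ne\emptyset$. By Theorem 2.1(iii) and uniqueness of the complete norm, $Q$ has an interior point in the Banach space $Y\times Z_0$.

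If (i) fails, then $Q$ is disjoint from $(-\operatorname{int}\Theta)\times\{0\}$. Separation gives a nonzero $(y^*,z^*)\in Y^*\times Z_0^*$ with
$$\langle y^*,y\rangle+\langle z^*,w\rangle\ge\sup_{a\in-\operatorname{int}\Theta}\langle y^*,a\rangle\qquad\text{for all }(y,w)\in Q .$$
It follows that $y^*\in\Theta^*$ and that the supremum is zero. Since $Q+(\{0\}\times\Lambda)\subset Q$, we have $z^*\ge0$ on $\Lambda$.

If $y^*=0$, then $z^*$ is nonnegative on $H(E)+\Lambda$, which is absorbing in $Z_0$. This forces $z^*=0$, a contradiction. ∎

If all spaces are separable and $Z_0$ is closed, the interior point of $Q$ can also be obtained from the Baire property of analytic sets. In general, convexity of $Q$ is insufficient. Take $H(e_w)=w$ as in Example 2.2, with $Z$ infinite dimensional, and let $F(e_w)=f(w)$ for a discontinuous linear functional $f$. With $\Omega=\Theta=\mathbb R_+$ and $\Lambda=\{0\}$, both epigraphs are closed, $Q$ is convex, and (CQ) holds. Yet neither alternative occurs.

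We now turn to the fractional program of [4]. Let $F,G:E\to2^{\mathbb R^p}$ satisfy $F(x)\subset\mathbb R^p_+$ and $G(x)\subset\operatorname{int}\mathbb R^p_+$. Products and quotients of vectors are taken componentwise. We order $\mathbb R^p$ by $\mathbb R^p_+$, which is preserved by division by positive vectors.

Write $a<b$ if $a_i<b_i$ for every $i$. Let $\operatorname{W-Min}A$ be the set of $a\in A$ for which no $b\in A$ satisfies $b<a$, and define $\operatorname{W-Max}A$ symmetrically. The problem is
$$\operatorname{W-Min}\{y/z\mid x\in E,\ y\in F(x),\ z\in G(x),\ H(x)\cap(-\Lambda)\ne\emptyset\}. \tag{FP}$$

Let $\mathcal L$ be the set of linear maps $s:Z_0\to\mathbb R^p$ that are continuous for the complete norm and satisfy $s(\Lambda)\subset\mathbb R^p_+$. Put
$$\psi(s)=\operatorname{W-Min}\left\{\frac{y+s(w)}{z}\ \middle|\ x\in E,\ y\in F(x),\ z\in G(x),\ w\in H(x)\right\}.$$
Here $x$ ranges over all of $E$, including the infeasible points. The dual problem is
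$$\operatorname{W-Max}\bigcup_{s\in\mathcal L}\psi(s). \tag{DFP}$$

THEOREM 4.2 (Strong Duality Theorem). *Let $F$ and $-G$ be closed and $\mathbb R^p_+$-preinvex, and let $H$ be closed and $\Lambda$-preinvex, all with the same kernel. Suppose that (CQ) holds. Then for every weakly minimal value $\lambda$ of (FP) there is $s_0\in\mathcal L$ such that $\lambda\in\psi(s_0)$, and $\lambda$ is a weakly maximal value of (DFP). If $Z_0$ is closed in $Z$, then $s_0$ extends to a continuous linear map on $Z$.*

*Proof.* Write $\lambda=y_0/z_0$, where $x_0$ is feasible, $y_0\in F(x_0)$, and $z_0\in G(x_0)$. Choose $w_0\in H(x_0)\cap(-\Lambda)$.

Apply Theorem 4.1 to the objective $F\times(-G)$, with
$$\Omega=\mathbb R^{2p}_+,\qquad\Theta=\{(a,b)\mid a+\lambda b\in\mathbb R^p_+\}.$$
We have $\Omega\subset\Theta$ because $\lambda\in\mathbb R^p_+$. Also, $(y,-z)\in-\operatorname{int}\Theta$ if and only if $y/z<\lambda$. Thus alternative (i) fails.

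Every nonzero element of $\Theta^*$ has the form $(u,\lambda u)$ with $u\in\mathbb R^p_+\setminus\{0\}$. After normalizing so that $\sum u_i=1$, alternative (ii) reads
$$\langle u,y-\lambda z\rangle+\langle z^*,w\rangle\ge0\qquad(x\in E,\ y\in F(x),\ z\in G(x),\ w\in H(x)). \tag{4.1}$$
At $(x_0,y_0,z_0,w_0)$ this gives $\langle z^*,w_0\rangle\ge0$. Since $w_0\in-\Lambda$, equality holds.

Define $s_0(w)=\langle z^*,w\rangle(1,\dots,1)$. Then $s_0\in\mathcal L$ and $(y_0+s_0(w_0))/z_0=\lambda$. If $(y+s_0(w))/z<\lambda$ for some $x,y,z,w$ as in (4.1), then $y-\lambda z+s_0(w)<0$. Pairing with $u$ contradicts (4.1). Hence $\lambda\in\psi(s_0)$.

Maximality follows from the weak duality argument of [4]. If $v\in\psi(s)$ and $\lambda<v$, then $s(w_0)\in-\mathbb R^p_+$ gives $(y_0+s(w_0))/z_0<v$, contrary to the definition of $\psi(s)$.

The last assertion follows by applying the Hahn–Banach theorem to $z^*$. ∎
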